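# Sharp worst-case sample sizes for the longitudinal rank sum test and its competitors in a cumulative damage model

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample size formula of Ghosh, Xu and Luo for the Longitudinal Rank Sum Test (LRST) requires rank effects and rank covariances that are rarely known when a trial is planned. We ask what can be guaranteed when only the fraction δ by which treatment slows the disease is specified, and how much another test could save. We assume that damage accumulates through nonnegative, stationary, independent and continuously distributed increments, observed at T equally spaced visits. As δ → 0, the sample size that guarantees a given power over this model is proportional to 1/(eδ²), and we determine e exactly in three cases. For the LRST, e stays below 3/2 and tends to 1/(4 − 8 log(3/2)) = 1.322… as T grows. For the best test based on the same visit-wise ranks, e = 1 + 1/2 + ⋯ + 1/T. For the best test of any kind, e = T. Gamma processes with vanishing shape parameter are least favourable in all three cases.

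## 1 Introduction

Treatments for Alzheimer's disease and other progressive conditions are increasingly described by how much they slow the disease, or by the time they save [1, 2]. The trials that test them record several outcomes at repeated visits. It is therefore natural to ask how many patients are needed to detect a given slowing, and how much each further visit helps.

Xu et al. [3] proposed the LRST for such trials. It ranks the changes from baseline separately for each visit and outcome, and averages the rank differences between the arms. Ghosh et al. [4] derived its power and sample size formulas. Their Gaussian simulation also describes the effect as a slowing, with the two mean rates of decline reduced by 27% and 34%. Converting a slowing into a sample size with their formula requires a fully specified distribution or earlier data. The formula also leaves open whether a different analysis would need fewer patients.

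Distribution-free results on rank-based planning have mostly concerned a single measurement with a prescribed Mann–Whitney effect. They include the variance bounds of Birnbaum and Klose [5] and the sharp bound of Phaibulpanich [6] on the error of Noether's formula [7] for ordinal outcomes. The result closest to ours comes from reliability theory. An inequality of Esary, Marshall and Proschan [8] implies that slowing a cumulative damage process shifts one measurement at least as much as a Lehmann alternative [9], against which Savage's scores [10] are locally optimal. This essentially settles the case of one visit. It does not control the dependence between the ranks at different visits, which is the difficulty in a longitudinal trial.

We work in a nonparametric cumulative damage model with equally spaced visits and small effects. Our contributions are: (1) an inequality showing that high rank correlation between visits forces a large rank effect, (2) the exact worst-case power of the LRST, (3) a lower bound on the sample size of every test based on visit-wise ranks, with a test that attains it, and (4) the corresponding result for unrestricted tests. To our knowledge the first three are new. The fourth follows readily from [8, 10] and serves as a benchmark.

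Section 2 gives the model and the results, Section 3 evaluates the constants, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methods

### 2.1 Overview of the longitudinal rank sum test

There are $n_x$ controls and $n_y$ treated subjects, with $N=n_x+n_y$. Let $X_{tk}$ and $Y_{tk}$ be the changes from baseline in outcome $k=1,\dots,K$ at visit $t=1,\dots,T$ in the two arms. Their distribution functions are $F_{tk}$ and $G_{tk}$, and larger values are favourable. The overall effect $\bar\theta$ is the average of $\theta_{tk}=P(X_{tk}<Y_{tk})-P(X_{tk}>Y_{tk})$.

Put $\bar F(x)=(TK)^{-1}\sum_{t,k}F_{tk}(x_{tk})$, define $\bar G$ likewise, and let
$$\sigma_C^2=\operatorname{Var}\bar G(X),\qquad \sigma_D^2=\operatorname{Var}\bar F(Y),\qquad \sigma^2=\operatorname{Var}\bar F(X).$$
The first two are $J^\top CJ/T^2$ and $J^\top DJ/T^2$ in the notation of [4]. With hats denoting empirical versions, the LRST rejects when
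$$\hat{\bar\theta}>2z_\alpha\left(\hat\sigma_C^2/n_x+\hat\sigma_D^2/n_y\right)^{1/2},\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
For power $\pi$ and allocation ratio $\lambda=n_x/n_y$, Theorem 3 of [4] gives the sample size
$$N_{\rm LRST}=\frac{4(1+\lambda)}{\lambda}\,\frac{\{z_\alpha+\Phi^{-1}(\pi)\}^2}{\bar\theta^2}\,(\sigma_C^2+\lambda\sigma_D^2).\tag{1}$$

### 2.2 A cumulative damage model

A *subordinator* is a process that starts at zero and has nonnegative, stationary, independent increments. Let $S=(S_1,\dots,S_K)$ be a $K$-variate subordinator whose coordinates have infinite Lévy measure. This condition makes each $S_k(t)$, $t>0$, continuously distributed [11, Theorem 27.4]. The drifts, the jump sizes and the dependence between outcomes are otherwise arbitrary. Each subject has an independent copy of $S$, and treatment slows its clock:
$$X_{tk}=-S_k(t),\qquad Y_{tk}=-S_k\{(1-\delta_k)t\}.$$
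Let $\mathcal M_0$ be the set of such models with all $\delta_k=0$, and $\mathcal M_\delta$ the set with all $\delta_k\in[\delta,1)$. We fix $T$ and $K$, and let $N\to\infty$ with
$$n_x/n_y\to\lambda\in(0,\infty),\qquad \delta\sqrt{n_xn_y/N}\to h\in(0,\infty).\tag{2}$$

A sequence of possibly randomized tests has *level* $\alpha$ if the supremum of its rejection probability over $\mathcal M_0$ has upper limit at most $\alpha$. Its *guaranteed power* $\mathcal P_N$ is the infimum of its rejection probability over $\mathcal M_\delta$. The worst case may thus depend on $N$.

### 2.3 Guaranteed power of the LRST

Define
$$\theta_\delta=\frac{\delta}{2-\delta},\qquad \gamma_T=\frac1{T^2}\sum_{s,t=1}^T\frac{3\min(s,t)}{2\max(s,t)+\min(s,t)}.$$
Each summand is at least $\min(s,t)/\max(s,t)$, so $\gamma_T\ge (T+1)/(2T)$. As $T\to\infty$,
$$\gamma_T\to\int_0^1\frac{3r}{2+r}\,dr=3-6\log(3/2).$$

Formula (1) is large when the effect is small and the visits are strongly correlated. The first theorem limits how far these can occur together.

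**Theorem 1.** *Let $S$ and $S'$ be independent copies of a real subordinator with infinite Lévy measure, and let $r,\delta\in(0,1)$. Let $\rho$ be Spearman's correlation between $S(r)$ and $S(1)$, and let $\theta=2P\{S(1)>S'(1-\delta)\}-1$. Then $\theta\ge\theta_\delta$ and*
$$\rho\le\frac{3r}{2+r}+\frac{3(1-r)(r+\delta)}{1-\delta}\left(\frac{\theta}{\theta_\delta}-1\right).\tag{3}$$
*Consequently, if $\delta\le1/(4T+1)$, every model in $\mathcal M_\delta$ satisfies $\bar\theta\ge\theta_\delta$ and*
$$12\sigma^2\le\gamma_T\,(\bar\theta/\theta_\delta)^2.\tag{4}$$

The proof is in Appendix A. The constant in (4) cannot be lowered, and it determines the worst-case power.

**Theorem 2.** *In the model of Section 2.2, under (2), the LRST has level $\alpha$ and*
$$\mathcal P_N\to\Phi\left(h\sqrt{3/(4\gamma_T)}-z_\alpha\right).$$

The proof and the least favourable example are in Appendix B.

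### 2.4 The best test based on visit-wise ranks

A *visit-wise rank test* may use the treatment labels and each subject's vector of $TK$ ranks in any way. The class includes the LRST with any weights or scores, and data-adaptive versions of it. These tests are unaffected by a strictly increasing change of scale at each visit and outcome. Let $H_T=\sum_{t=1}^T1/t$.

**Theorem 3.** *In the model of Section 2.2, under (2), every visit-wise rank test of level $\alpha$ satisfies*
$$\limsup\mathcal P_N\le\Phi\left(h\sqrt{H_T}-z_\alpha\right).$$
*The test (5) below has level $\alpha$, and its guaranteed power converges to this bound.*

The test uses only the first outcome. Write $S_{it}$ for the damage of subject $i$ at visit $t$, that is, the change from baseline with its sign reversed. The *Savage scores* of $m$ values assign $\sum_{l=j}^m1/l$ to the $j$th smallest value, and are averaged over ties.

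Take $L=\lceil N^{1/12}\rceil$ and $m=L^2$. Before seeing the data, set aside $L$ controls as a reference group. Also discard fewer than $m$ subjects, so that the number $n$ remaining is a multiple of $m$. Let $g_i$ be their treatment indicators and $p$ the mean of the $g_i$. At each visit $t$, proceed as follows.

1. Sort the $n$ subjects by $S_{i,t-1}$, at random if $t=1$, and cut the list into consecutive blocks of size $m$. Let $\bar g_i$ be the treated fraction in the block of subject $i$, and put $B_t=n^{-1}\sum_i(\bar g_i-p)^2$.
2. Let $Q_i$ be the number of reference subjects with less damage than subject $i$ at visit $t$.
3. Within each block, let $a_i$ be the Savage scores of the $Q_i$. Let $a_i'$ be the scores computed from the controls of the block alone.
4. Let $\hat v_t$ be the mean of $(a'_i-1)^2$ over the controls, and put $Z_t=\sum_i g_i(a_i-1)/\{np(1-p)\hat v_t\}^{1/2}$. Set $Z_t=0$ if $\hat v_t=0$.

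The test rejects when
$$\sum_{t=1}^T Z_t/\sqrt t>z_\alpha\sqrt{H_T}\qquad\text{or}\qquad\max_tB_t>m^{-1/2}.\tag{5}$$
The second condition covers alternatives that separate the arms into different blocks. Comparing neighbours in a sorted list is a device used by Chatterjee [12], and the first condition is an inverse normal combination [13]. The proof is in Appendix C.

### 2.5 The best unrestricted test

**Theorem 4.** *In the model of Section 2.2, under (2), every test of level $\alpha$ satisfies $\limsup\mathcal P_N\le\Phi(h\sqrt T-z_\alpha)$. The Savage test on the $NT$ visit-to-visit increments of the first outcome has level $\alpha$ and attains this bound.*

This theorem is also proved in Appendix C.

### 2.6 Sample size calculation

**Corollary 1.** *Fix $\lambda$ and $\alpha<\pi<1$, and put*
$$N_e(\delta)=\frac{(1+\lambda)^2}{\lambda}\,\frac{\{z_\alpha+\Phi^{-1}(\pi)\}^2}{e\,\delta^2}.$$
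*Take $e=3/(4\gamma_T)$ for the LRST, $e=H_T$ for visit-wise rank tests, and $e=T$ for unrestricted tests. Let $\delta\to0$ with $N/N_e(\delta)\to\kappa\in(0,\infty)$. At level $\alpha$, power $\pi$ can eventually be guaranteed over $\mathcal M_\delta$ if $\kappa>1$, and cannot if $\kappa<1$. Moreover, the supremum of formula (1) over $\mathcal M_\delta$ is asymptotic to $N_{3/(4\gamma_T)}(\delta)$.*

The proof is in Appendix D.

## 3 Numerical comparison

Table 1 evaluates the constants of Corollary 1. The entries come from the closed forms and involve no simulation.

| Visits $T$ | 1 | 2 | 3 | 4 | 5 | 6 | $T\to\infty$ |
|---|---|---|---|---|---|---|---|
| $e$, LRST | 0.750 | 0.938 | 1.029 | 1.085 | 1.122 | 1.150 | 1.322 |
| $e$, best visit-wise rank test | 1 | 1.500 | 1.833 | 2.083 | 2.283 | 2.450 | $\sim\log T$ |
| $e$, best test | 1 | 2 | 3 | 4 | 5 | 6 | $T$ |

**Table 1.** The constant $e$. The guaranteed sample size is inversely proportional to it.

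Consider six equally spaced visits, the schedule of the Bapineuzumab 302 trial analysed in [4]. To first order, the guaranteed sample size of the LRST is 2.13 times that of the best test using the same ranks, and 5.22 times that of the best test. Increasing the number of visits from six without limit reduces the LRST's requirement by only 13%.

## 4 Conclusion

In the cumulative damage model, the worst-case sample size of the LRST can be divided by exactly $\frac43\gamma_TH_T$ through better use of its own ranks. It can be divided by exactly $\frac43\gamma_TT$ if the measurements themselves are used. Both factors are unbounded in $T$.

One example explains all three constants. When a subject's largest increment dwarfs the others, visit-wise ranks reveal an increment only if it is the largest so far. At visit $t$ this has probability $1/t$. Theorem 3 shows that no other process in the model lowers the guarantee.

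The results are first-order statements for small $\delta$, with complete data and equally spaced visits. The constants do not depend on $K$, because the outcomes coincide in the worst case. The lower bounds on sample size hold in every larger model, including models with measurement error or random progression rates. The guarantees are proved only for the stated model, which excludes those features. Test (5) establishes attainability, and we make no claim about its performance at typical trial sizes.

## Appendix A: Proof of Theorem 1

### A.1 Two lemmas

**Lemma 1.** *Let $A_1,A_2,A_3$ be independent with a common continuous law, and let $D$ be symmetric and independent of them. Then*
$$3P(A_3+D\text{ lies between }A_1\text{ and }A_2)=P\{|D|<\max_iA_i-\min_iA_i\}.$$

*Proof.* Condition on $|D|=d$ and on the three ordered values, whose successive gaps are $b_1$ and $b_2$. There are six equally likely choices of a value to move and a direction. The moved value ends between the other two in four cases:

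- the lowest moves up and $b_1<d<b_1+b_2$;
- the highest moves down and $b_2<d<b_1+b_2$;
- the middle moves down and $d<b_1$;
- the middle moves up and $d<b_2$.

Outside a null set, exactly two choices succeed if $d<b_1+b_2$, and none otherwise. ∎

The next lemma says that overturning the largest jump takes at least two other jumps. It is closely related to Katona's theorem on intersecting families [14], and the proof uses the reflection method from that subject [15].

**Lemma 2.** *Let $w\ge w_1\ge w_2\ge\dots\ge0$ with $\sum w_i<\infty$. Under $P_q$, let $\varepsilon_i$ be independent signs with $P_q(\varepsilon_i=1)=q$. Let $\mathcal A=\{\sum\varepsilon_iw_i>w\}$. If $0<c<1$ and $q=1/(1+c)$, then $P_{1-q}(\mathcal A)\le c^2P_q(\mathcal A)$.*

*Proof.* Put $s_j=\varepsilon_1+\dots+\varepsilon_j$. Since $jw_j\to0$, summation by parts gives
$$\sum_i\varepsilon_iw_i=\sum_js_j(w_j-w_{j+1}).$$
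Thus $\mathcal A$ is preserved when the path $(s_j)$ is raised. On $\mathcal A$ the path visits 2, since otherwise the sum is at most $w_1$.

Let $\mathcal A_j^-$ be the part of $\mathcal A$ on which $s_j=2$ and the path stays strictly below 2 afterwards. Define $\mathcal A_j^+$ with "above" in place of "below". Under $P_{1-q}$ the path tends to $-\infty$, so the $\mathcal A_j^-$ exhaust $\mathcal A$ almost surely.

Reversing all signs after time $j$ maps $\mathcal A_j^-$ into $\mathcal A_j^+$, and changes the law of those signs from $P_{1-q}$ to $P_q$. An initial segment ending at height 2 is $\{(1-q)/q\}^2=c^2$ times as likely under $P_{1-q}$ as under $P_q$. Hence $P_{1-q}(\mathcal A_j^-)\le c^2P_q(\mathcal A_j^+)$. The $\mathcal A_j^+$ are disjoint, so summing over $j$ proves the lemma. ∎

### A.2 The treatment effect

Put $c=1-\delta$. Removing the drift leaves $\rho$ unchanged and does not increase $\theta$, so we assume there is none. By the series representation [16], $S(\tau)$ is distributed as $\sum_iw(u_i)$. Here $w$ is the positive, nonincreasing inverse of the tail of the Lévy measure, and the $u_i$ form a Poisson process of rate $\tau$ on $(0,\infty)$.

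Consider independent increments of $S$ with total duration $\Lambda$. The smallest of all their Poisson points lies in $du$ and belongs to a given increment of duration $\tau$ with probability $\tau e^{-\Lambda u}du$. We call $w(u)$ the leading jump. Given this event, the remaining sums are independent increments of the subordinator $\tilde S$ built from the points in $(u,\infty)$. This subordinator also has infinite Lévy measure.

With $\tilde S'$ an independent copy of $\tilde S$, define
$$\beta_+(u)=P\{\tilde S(1)>\tilde S'(c)+w(u)\},\qquad\beta_-(u)=P\{\tilde S'(c)>\tilde S(1)+w(u)\}.$$
Given the pooled points of $\tilde S(1)$ and $\tilde S'(c)$, each belongs independently to the first with probability $1/(1+c)$. Lemma 2 therefore gives $\beta_-\le c^2\beta_+$. It follows that
$$c\beta_+-\beta_-\ge\frac{c}{1+c}(\beta_+-\beta_-)\ge0.$$
Conditioning on the leading jump gives
$$P\{S(1)>S'(c)\}=\int_0^\infty e^{-(1+c)u}(1-\beta_-+c\beta_+)\,du.$$
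Since $\theta_\delta=(1-c)/(1+c)$, we obtain
$$\theta-\theta_\delta\ge\frac{2c}{1+c}\,\mathcal I\ge0,\qquad \mathcal I=\int_0^\infty e^{-(1+c)u}(\beta_+-\beta_-)\,du.\tag{6}$$

### A.3 The rank correlation

Let $A_1,A_2,A_3$ be copies of $S(r)$ and $B_1,B_3$ copies of $S(1-r)$, all independent. Spearman's correlation is
$$\rho=3\,\mathbb E\{\operatorname{sgn}(A_1-A_2)\operatorname{sgn}(A_1+B_1-A_3-B_3)\}.$$
Averaging over the exchange of $A_1$ and $A_2$ turns the expectation into the probability that $A_3+B_3-B_1$ lies between them. By Lemma 1,
$$\rho=P\{|B_3-B_1|<\max_iA_i-\min_iA_i\}.\tag{7}$$

The five increments have total duration $2+r$. The leading jump belongs to an $A_i$ with probability $3r/(2+r)$. In that case we bound the conditional probability of the event in (7) by one.

Suppose instead that the leading jump $w(u)$ belongs to $B_1$ or $B_3$, each being equally likely. Conditionally, $B_3-B_1$ is still symmetric, so Lemma 1 applies again. It shows that the event in (7) has conditional probability
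$$3P(\zeta\text{ lies between }V_0\text{ and }V_r).$$
Here $\zeta=\tilde S(1)\pm w(u)$, with an independent fair sign, and $V_s=\tilde S'(1+s)-\tilde S'(s)$. This holds because $V_0$ and $V_r$ share an increment of duration $1-r$, and each has its own increment of duration $r$.

Divide $[0,r]$ into $j=\lceil r/\delta\rceil$ steps of length $b\le\delta$. If $\zeta$ lies between $V_0$ and $V_r$, it almost surely lies between the values of $V$ at the ends of some step. The process $V$ is stationary, the pair $(V_0,V_b)$ is exchangeable, and $V_b\ge\tilde S'(1)-\tilde S'(\delta)$. Each step therefore contributes
$$2P(V_b<\zeta<V_0)\le2P\{\tilde S'(c)<\zeta<\tilde S'(1)\}=\beta_+-\beta_-.$$
The equality uses $P\{\tilde S'(c)<\zeta\}=(1-\beta_-+\beta_+)/2$ and $P\{\tilde S'(1)<\zeta\}=1/2$.

Integrating over $u$, and using $2+r\ge1+c$, gives
$$\rho-\frac{3r}{2+r}\le2(1-r)\int_0^\infty e^{-(2+r)u}\,3j(\beta_+-\beta_-)\,du\le6(1-r)j\,\mathcal I.$$
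By (6) and the identity $(1+c)\theta_\delta=\delta$, we have $\mathcal I\le\delta(\theta/\theta_\delta-1)/(2c)$. Since $j\delta\le r+\delta$, this proves (3).

### A.4 Summation over visits and outcomes

Fix an outcome $k$. Put $d_{tk}=\theta_{tk}/\theta_\delta-1$, and let $\bar d_k$ be its average over $t$. For $s<t$, apply (3) to the process $S_k(t\,\cdot)$ with $r=s/t$. Slowing by more than $\delta$ only increases $\theta_{tk}$. Hence $d_{tk}\ge0$, and (3) holds with $d_{tk}$ as its last factor.

For $\delta\le1/(4T+1)$,
$$\sum_{s<t}\frac{3(1-s/t)(s/t+\delta)}{1-\delta}=\frac{t-1/t+3\delta(t-1)}{2(1-\delta)}\le\frac{T(1+3\delta)}{2(1-\delta)}\le\frac{T+1}2\le T\gamma_T.$$
Summing the Spearman correlations over all pairs of visits now gives
$$12\operatorname{Var}\Big\{T^{-1}\sum_tF_{tk}(X_{tk})\Big\}\le\gamma_T(1+2\bar d_k)\le\gamma_T(1+\bar d_k)^2.$$
The standard deviation of an average is at most the average of the standard deviations. Averaging over $k$ proves (4). ∎

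## Appendix B: Proof of Theorem 2

### B.1 The least favourable example

Let all $K$ outcomes equal one gamma process, with $S(t)$ of shape $\epsilon t$ and scale one. If $\Delta$ is gamma with shape $a\epsilon$, then $\xi=-\epsilon\log\Delta$ has density
$$\{\epsilon\Gamma(a\epsilon)\}^{-1}e^{-ax}\exp(-e^{-x/\epsilon}).$$
As $\epsilon\to0$, this tends to $ae^{-ax}$ for $x>0$ and to zero for $x<0$. By Scheffé's lemma, $\xi$ converges in total variation to an exponential variable of rate $a$.

Among finitely many independent increments, the ratio of the largest to the second largest therefore tends to infinity in probability. Each increment is the largest with limiting probability proportional to its duration. If all $\delta_k=\delta$, it follows that $\theta_{tk}\to\theta_\delta$. By (7), $\rho\to3r/(2+r)$, and so $12\sigma^2\to\gamma_T$. Choosing $\epsilon=\epsilon_N$ small enough gives models in $\mathcal M_\delta$ with
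$$\bar\theta/\theta_\delta\to1,\qquad12\sigma^2\to\gamma_T.\tag{8}$$

### B.2 Uniform normal approximation

Take any sequence of models in $\mathcal M_0$ or $\mathcal M_\delta$. The estimator $\hat{\bar\theta}$ is a two-sample U-statistic with kernel bounded by one. Its Hoeffding projection has variance $4(\sigma_C^2/n_x+\sigma_D^2/n_y)$, and the remainder has variance at most $1/(n_xn_y)$. The two variance estimates are at most $1/4$. Their errors are $o_P(1)$ by the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities.

The variables $F_{tk}(X_{tk})$ are decreasing functions of the Poisson process of jumps. They are nonnegatively correlated by the Harris–FKG inequality [17, Theorem 20.4], so $\sigma^2\ge1/(12TK)$.

Couple $X$ and $Y$ through one path of $S$. Then $\bar F(X)-\bar G(X)$ and $\bar F(Y)-\bar F(X)$ lie in $[0,1]$ and have mean $\bar\theta/2$. Hence
$$|\sigma_C-\sigma|\le\sqrt{\bar\theta/2},\qquad|\sigma_D-\sigma|\le\sqrt{\bar\theta/2}.\tag{9}$$

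Along a subsequence with $\sqrt N\bar\theta\to\infty$, the power tends to one. Along a subsequence with $\sqrt N\bar\theta$ bounded, Lyapunov's theorem and (9) show that the rejection probability is
$$\Phi\left(\frac{\bar\theta}{2\sigma}\sqrt{\frac{n_xn_y}N}-z_\alpha\right)+o(1).$$
Under $\mathcal M_0$ this tends to $\alpha$. Under $\mathcal M_\delta$, inequality (4) and $\theta_\delta\sim\delta/2$ show that its lower limit is at least $\Phi(h\sqrt{3/(4\gamma_T)}-z_\alpha)$. The models (8) attain this value. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Upper bounds on guaranteed power

Let $p_0=n_y/N$ and $\tau=-\log(1-\delta)$. Give subject $i$ the gamma process of Appendix B.1, with shape $e^{\vartheta_i}\epsilon$ per unit time. We compare two models. In the first, all $\vartheta_i=0$, so it belongs to $\mathcal M_0$. In the second, $\vartheta_i=p_0\tau$ for controls and $\vartheta_i=-(1-p_0)\tau$ for treated subjects. This model belongs to $\mathcal M_\delta$ and has $\sum_i\vartheta_i^2\to h^2$.

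Take $\epsilon_N$ small enough that the transformed increments $\xi_{it}$ can be replaced by independent exponential variables of rates $e^{\vartheta_i}$, with total variation error $o(1)$ under both models. We have $S_{it}=\sum_{s\le t}e^{-\xi_{is}/\epsilon}$. After decreasing $\epsilon_N$ further, the visit-wise ranks of the $-S_{it}$ agree with those of $M_{it}=\min_{s\le t}\xi_{is}$ with probability $1-o(1)$. Up to this error, a visit-wise rank test is a function of the $M_{it}$, and an unrestricted test is a function of the $\xi_{it}$.

In either case, the likelihood ratio of one subject has the form
$$\exp\{\vartheta R-(e^\vartheta-1)W\}.$$
For the full data, $R=T$ and $W=\sum_t\xi_t$. For the running minima, $R$ is the number of visits with a new minimum, including the first, and $W=\sum_tM_t$. Indeed, at rate $a$, a visit contributes $ae^{-aM_t}$ if the minimum is new and $e^{-aM_t}$ otherwise. This is the usual likelihood of record data [18].

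The likelihood ratio has mean one under $\vartheta=0$. Differentiating this identity twice gives $\mathbb E(R-W)=0$ and $\operatorname{Var}(R-W)=\mathbb EW$. Call this value $I$. It equals $T$ for the full data and $H_T$ for the minima, because $\mathbb EM_t=1/t$. Under the first model, the total log likelihood ratio is
$$\sum_i\vartheta_i(R_i-W_i)-\tfrac12\sum_i\vartheta_i^2W_i+o_P(1)\ \Rightarrow\ \mathcal N(-h^2I/2,\ h^2I).$$
By the Neyman–Pearson lemma and Le Cam's third lemma [20, Chapter 6], the upper limit of the power is at most $\Phi(h\sqrt I-z_\alpha)$. This proves both bounds.

### C.2 A coupling and an approximation for Savage scores

For attainability, take any sequence of models in $\mathcal M_0$ or in $\mathcal M_\delta$. Put $c=1$ in the first case and $c=1-\delta$ in the second. From now on, $F$ and $G$ denote the distribution functions of one increment of damage in the two arms.

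For independent, identically distributed, nonnegative $U_i$, the quantity $P(U_1+\dots+U_j\le x)^{1/j}$ is nonincreasing in $j$ [8, Lemma 4.1]. Applying this to increments over short equal intervals, and approximating $c$ from above by rationals, gives $G\ge F^c$.

Define the decreasing function $\Delta(x)=F^{-1}(e^{-x})$. A control increment can be written as $\Delta(\xi)$, with $\xi$ exponential of rate one. A treated increment can be written as
$$G^{-1}(e^{-c\xi})\le\Delta(\xi),\qquad\xi\text{ exponential of rate }c,\tag{10}$$
with equality under $\mathcal M_0$.

Raising treated values cannot increase the sum of their Savage scores. This is clear without ties. With ties, it follows by writing the averaged scores as an expectation over random tie-breaking.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables. Let $f$ be nonincreasing with at most $L+1$ values. Let $a_i$ be the Savage scores of the $f(\xi_i)$, and put $\psi_i=\mathbb E\{\xi_i\mid f(\xi_i)\}$. Then*
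$$\mathbb E\sum_i(a_i-\psi_i)^2\le2(H_m+L+1).$$
*For fixed $g_i\in\{0,1\}$ with mean $\bar g$, the sum $\sum_i(g_i-\bar g)(a_i-\psi_i)$ has mean zero and variance at most $H_m+L+1$. For strictly decreasing $f$, the same statements hold with $\psi_i=\xi_i$ and $L=0$.*

*Proof.* The $j$th largest $\xi_i$ has mean $\sum_{l=j}^m1/l$ and variance $\sum_{l=j}^m1/l^2$. These variances sum to $H_m$. Averaging over ties is an orthogonal projection $\Pi$, so $\mathbb E\|a-\Pi\xi\|^2\le H_m$.

A standard exponential variable conditioned on an interval has variance at most one. Each occupied level set of $f$ therefore contributes at most one to $\mathbb E\|\Pi\xi-\psi\|^2$. This term vanishes when $f$ is strictly decreasing. The first bound follows.

The errors $b_i=a_i-\psi_i$ are exchangeable. The weighted sum thus has mean zero and variance
$$\sum_i(g_i-\bar g)^2\,(\mathbb Eb_1^2-\mathbb Eb_1b_2)\le(m/2)\,\mathbb Eb_1^2.\qquad∎$$

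### C.3 The information available at visit t

Fix $t$. Let $z_1,\dots,z_L$ be the damages of the reference group at that visit, and put $Q(s)=\#\{l:z_l<s\}$. For standard exponential $\xi$, with the reference values held fixed, define
$$v(y)=\operatorname{Var}\big[\mathbb E\{\xi\mid Q(y+\Delta(\xi))\}\big]\in[0,1].$$
Let $\bar v$ be the average of $v(S_{i,t-1})$ over the controls among the $n$ analysed subjects.

**Lemma 4.** *Along every sequence of models, $\bar v\ge1/t-o_P(1)$.*

*Proof.* Condition on the reference group. Let $\Delta_1,\dots,\Delta_t$ be the increments of a new control, and put $Q^*=Q(\Delta_1+\dots+\Delta_t)$. The probabilities $\omega_q=P(Q^*=q)$ are the spacings of $L$ independent uniform variables. Their maximum $\omega$ tends to zero in probability.

Fix $\eta\in(0,1)$ and define
$$\mathcal B_{qj}=\big\{P(Q^*=q\mid\Delta_l,\ l\ne j)\ge\eta\big\}.$$
Call the index $j$ *coarse* if $\mathcal B_{qj}$ holds for the realized value $q=Q^*$. Markov's inequality gives $P(\mathcal B_{qj})\le\omega_q/\eta$.

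For $t\ge2$, the Loomis–Whitney inequality [19] states that $P(\bigcap_j\mathcal B_j)\le\prod_jP(\mathcal B_j)^{1/(t-1)}$ whenever $\mathcal B_j$ does not depend on the $j$th of $t$ independent variables. Hence
$$P(\text{all indices are coarse})\le\sum_q(\omega_q/\eta)^{t/(t-1)}\le\omega^{1/(t-1)}\eta^{-t/(t-1)}=o_P(1).$$
For $t=1$, this probability is zero once $\omega<\eta$. By exchangeability of the increments,
$$P(t\text{ is coarse})\le1-1/t+o_P(1).\tag{11}$$

For given $y$, the values of $Q(y+\Delta(\xi))$ divide the range of the uniform variable $e^{-\xi}$ into intervals. The quantity $1-v(y)$ is the sum, over these intervals, of their length times the conditional variance of $\xi$. Each such variance is at most one. There are three kinds of interval.

- Those of length at least $\eta$ contribute at most their total length. At $y=\Delta_1+\dots+\Delta_{t-1}$, the mean of this total is the probability in (11).
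- Shorter intervals that meet $(0,\sqrt\eta\,]$ have total length at most $2\sqrt\eta$.
- On each remaining interval $\xi$ varies by at most $\sqrt\eta$, so these contribute at most $\eta$ in total.

Thus $\mathbb Ev(\Delta_1+\dots+\Delta_{t-1})\ge1/t-3\sqrt\eta-o_P(1)$. By Chebyshev's inequality, $\bar v$ differs from this mean by $o_P(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

### C.4 The conditional law of $Z_t$

Let $\mathcal F_{t-1}$ contain the reference trajectories, the initial random order, and all other data up to visit $t-1$. Fix any sequence of such histories with
$$B_t\le m^{-1/2},\qquad\liminf\bar v\ge1/t.\tag{12}$$
All probabilities in this subsection are conditional on the history.

*Step 1: a common starting value in each block.* In block $b$, let $y_b$ be the value $S_{i,t-1}$ that maximizes $v$. Put $v^\circ=(m/n)\sum_bv(y_b)$. Then $\bar v\le v^\circ+\sqrt{B_t}/(1-p)$. Passing to a subsequence, we may assume that $v^\circ\to v_*\ge1/t$.

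Replace each $S_{i,t-1}$ by the $y_b$ of its block. This changes $Q_i$ only if the increment of subject $i$ lies in $z_l-I_b$ for some $l$, where $I_b$ is the interval spanned by the block. The $I_b$ have disjoint interiors, and $F$ and $G$ are continuous. The expected number of affected blocks is therefore at most $2mL$.

Within a block, both $\sum g_ia_i$ and $\sum(a_i'-1)^2$ lie in $[0,m]$. The replacement thus changes their totals by $O_P(m^2L)=O_P(N^{5/12})=o_P(\sqrt n)$.

*Step 2: reduction to exponential variables.* Using (10), raise each treated increment to $\Delta(\xi_i)$. This leaves $\hat v_t$ unchanged and does not increase the numerator of $Z_t$. Call the resulting statistic $\tilde Z_t$. It is computed from $Q_i=Q(y_b+\Delta(\xi_i))$.

*Step 3: linearization.* Let $P_0$ be the law under which all $\xi_i$ have rate one, and put $\psi_i=\mathbb E_0(\xi_i\mid Q_i)$. The $\psi_i$ are independent, with mean one and fourth moment at most 24. They satisfy
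$$\operatorname{Var}_0\psi_i=\operatorname{Cov}_0(\psi_i,\xi_i)=v(y_b).$$

The scores in a block sum to $m$, so the numerator of $\tilde Z_t$ is $\sum_i(g_i-\bar g_i)(a_i-1)$. Apply Lemma 3 to the $n/m$ independent blocks. Since $H_m+L+1=o(m)$, replacing $a_i$ by $\psi_i$ changes the numerator by $o_{P_0}(\sqrt n)$. Replacing $\bar g_i$ by $p$ then changes it by a centred variable of variance at most $nB_t=o(n)$.

Next apply Lemma 3 to the controls of each block. Together with Chebyshev's inequality and $B_t\to0$, it gives $\hat v_t\to v_*$ in probability. Hence
$$\tilde Z_t=\frac{\sum_i(g_i-p)(\psi_i-1)}{\{np(1-p)v_*\}^{1/2}}+o_{P_0}(1).\tag{13}$$
Because $B_t\to0$, the variance of the leading term tends to one.

*Step 4: the limit.* Under $\mathcal M_0$, the true law is $P_0$ and Step 2 changes nothing. Lyapunov's theorem gives $Z_t\Rightarrow\mathcal N(0,1)$.

Under $\mathcal M_\delta$, the log likelihood ratio of the $\xi_i$ with respect to $P_0$ is
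$$\sum_ig_i(\log c+\delta\xi_i)=\delta\sum_ig_i(\xi_i-1)-np\delta^2/2+o(1).$$
It is asymptotically jointly normal with the leading term of (13). Their covariance is
$$\frac{\delta(1-p)\sum_b\sum_{i\in b}g_i\,v(y_b)}{\{np(1-p)v_*\}^{1/2}}\to h\sqrt{v_*}.$$
Le Cam's third lemma gives $\tilde Z_t\Rightarrow\mathcal N(h\sqrt{v_*},1)$ under the true law. Since $Z_t\ge\tilde Z_t-o_P(1)$ and $v_*\ge1/t$,
$$P(Z_t\le x\mid\mathcal F_{t-1})\le\Phi(x-h/\sqrt t)+o(1)\quad\text{uniformly in }x.\tag{14}$$

The sequence of histories satisfying (12) was arbitrary. By Lemma 4, both conclusions of Step 4 therefore hold for the random history, with error $o_P(1)$, on the event $B_t\le m^{-1/2}$.

### C.5 Completion of the proof of Theorem 3

Under $\mathcal M_0$, the blocks form a uniformly random partition. Thus $\mathbb EB_t\le1/(4m)$, and $P(\max_tB_t>m^{-1/2})\to0$. Each $Z_t$ is $\mathcal F_t$-measurable and asymptotically standard normal given $\mathcal F_{t-1}$. The $Z_t$ therefore converge jointly to independent standard normal variables, and the rejection probability tends to $\alpha$.

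Under $\mathcal M_\delta$, put $Z_t'=Z_t$ if $B_t\le m^{-1/2}$, and $Z'_t=+\infty$ otherwise. The test rejects exactly when $\sum_tZ_t'/\sqrt t>z_\alpha\sqrt{H_T}$. Bound (14) holds for $Z'_t$ with error $o_P(1)$, without any restriction on $B_t$.

Replace $Z'_T,\dots,Z'_1$, in that order, by independent $\mathcal N(h/\sqrt t,1)$ variables. By (14), each replacement raises the rejection probability by at most $o(1)$. The final weighted sum has law $\mathcal N(hH_T,H_T)$. The power is therefore at least $\Phi(h\sqrt{H_T}-z_\alpha)-o(1)$.

These conclusions hold along every sequence of models, and hence uniformly. Together with Appendix C.1, they prove Theorem 3. ∎

### C.6 Completion of the proof of Theorem 4

Now use all $N$ subjects, and let $a_{it}$ be the Savage scores of their $NT$ increments of damage. The test rejects when
$$\sum_{i,t}g_i(a_{it}-1)>z_\alpha\{NTp_0(1-p_0)\}^{1/2}.$$
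By (10), replacing the increments by $\Delta(\xi_{it})$ does not increase the left side, and leaves it unchanged under $\mathcal M_0$. By the last part of Lemma 3, the resulting sum is
$$\sum_{i,t}(g_i-p_0)(\xi_{it}-1)+o_{P_0}(\sqrt N).$$
After normalization it tends to $\mathcal N(0,1)$ under $P_0$. By Le Cam's third lemma, it tends to $\mathcal N(h\sqrt T,1)$ when the treated rate is $1-\delta$. The test thus has level $\alpha$ and attains the bound of Appendix C.1. ∎

## Appendix D: Proof of Corollary 1

If $N/N_e(\delta)\to\kappa$, then (2) holds with $h\sqrt e=\sqrt\kappa\,\{z_\alpha+\Phi^{-1}(\pi)\}$. The first assertion follows from Theorems 2–4.

For the second, Theorem 1 and (9) give, throughout $\mathcal M_\delta$ and for $\delta\le1/(4T+1)$,
$$\frac{\max(\sigma_C,\sigma_D)}{\bar\theta}\le\frac{\sqrt{\gamma_T/12}+\sqrt{\theta_\delta/2}}{\theta_\delta}.$$
Substituting this into (1), with $\theta_\delta\sim\delta/2$, bounds the supremum by $\{1+o(1)\}N_{3/(4\gamma_T)}(\delta)$. The models (8), together with (9), give the matching lower bound. ∎
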